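# The Regret Cost of Fast Price Convergence in Polynomial Demand Models of Degree at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that learns its demand curve by experimenting wants to lose little revenue, and it also wants its prices to settle down. With two unknown parameters, the Controlled Variance Pricing policy of den Boer and Zwart does well on both counts. We show that the two aims conflict in larger models. Let expected demand be a known smooth increasing function of an unknown polynomial of degree $m\ge3$ in the price, so that revenue may have several peaks. Let demand follow a known exponential family. Across all parameters with a nondegenerate optimum, regret $O(T^\theta)$ with $\theta<1$ can be combined with almost sure convergence of prices to an interior optimum at rate $O(t^{-\beta})$ if and only if
$$\beta\le \frac1{2m}\qquad\text{and}\qquad \theta\ge\max\Big\{\frac12,\;2(m-1)\beta\Big\}.$$
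Beyond $\beta=1/(4m-4)$, faster convergence therefore forces larger regret. In that range we also find the sharp leading constants, for almost every parameter with an interior optimum. The matching policy needs only the mean and variance functions and a finite moment of order above two.

*Key words:* dynamic pricing; almost sure convergence; regret lower bounds

## 1. Introduction

Price experiments reduce a firm's revenue, and they also expose its customers to fluctuating prices. A pricing policy can thus be judged by its regret, the expected revenue lost in $T$ periods, and by the speed at which its prices approach the optimal price. One would expect these criteria to agree, because prices near the optimum lose little. This paper shows that they can disagree, and determines by how much.

Our starting point is Controlled Variance Pricing (CVP), due to den Boer and Zwart (2014). In their model, expected demand is $h(a_0+a_1p)$ with $a_0,a_1$ unknown. CVP keeps the sample variance of the first $t$ prices above $ct^{\alpha-1}$, where $1/2<\alpha<1$, by means of a shrinking taboo interval. Its regret is $O(T^\alpha)$. For linear demand with constant variance, their analysis and the rates of Lai and Wei (1982) also give a price error of $O(t^{-(1-\alpha)/2})$ almost surely. CVP thus comes arbitrarily close to regret $\sqrt T$ and convergence rate $t^{-1/4}$ together.

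Den Boer and Zwart regard convergence of prices as a basic requirement, and as an advantage of CVP over policies that keep returning to fixed test prices. They also suggest controlling the dispersion of decisions in problems with any number of parameters. We ask how much of the performance of CVP can survive in such problems. To this end we replace $a_0+a_1p$ by a polynomial of degree $m\ge3$.

The answer is the trade-off displayed in the abstract (Theorem 1). With four parameters, for example, regret $O(\sqrt T)$ limits the convergence rate to $t^{-1/8}$. The fastest possible rate is $t^{-1/6}$, and it costs regret of order $T^{2/3}$. For the identity, exponential and logistic links, these limits hold even if demand is known to be positive and decreasing in the price. The whole boundary of the region is attained without logarithmic losses, and Theorem 2 gives the sharp constants for $\beta>1/(4m-4)$.

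The reason is that a seller who has found a revenue peak must still check that it is the highest one. A rival demand curve can have contact of order $m$ with the true curve at that peak, and a better price elsewhere. A price at distance $u$ from the peak costs about $u^2$, but gives only about $u^{2m}$ units of information against the rival. Fast convergence confines the seller to small experiments, for which this information is most expensive.

**Parametric pricing.** Lower bounds of order $\sqrt T$ are due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014), who also give policies that match them exactly or up to a logarithm. Den Boer (2014) extends controlled dispersion to several products, with an index that remains linear in the prices. Kaji et al. (2026) show that smooth Bayesian decision rules generically fail to learn a two-parameter linear model. The limits proved here apply to all policies.

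**Restricted experimentation.** Jia et al. (2022) require prices to be nonincreasing and obtain regret rates that depend on the complexity of the demand family. Their work is closest to ours in spirit, but their constraint concerns the direction of price changes. Gradina (2026) studies caps on probe variance in a model with one unknown effect, where a $t^{-1/2}$ variance taper costs only a constant factor.

**Bandit problems.** With finitely many independent arms, settling on one arm entails a risk of settling on the wrong one (Rothschild 1974). Dann et al. (2017) and Liu et al. (2024) give convergence guarantees for the actions played, which hold with a prescribed probability below one. Bubeck et al. (2011) trade regret against the quality of a separate recommendation. We are not aware of an earlier trade-off between regret and the almost sure convergence rate of the actions themselves.

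**Methods.** Our lower bounds adapt the change of measure of Lai and Robbins (1985) and Graves and Lai (1997). Tuning exploration to the nearest confusing alternative is also familiar from Lattimore and Szepesvári (2017). Our policy uses finite differences as in Kiefer and Wolfowitz (1952), truncated means as in Bubeck et al. (2013), and open-ended testing in the spirit of Robbins (1970). Its specific feature is that a single, steadily shrinking probe estimates the leading coefficient with full asymptotic efficiency, although $m$ other coefficients are unknown.

Section 2 sets up the model. Section 3 presents the lower bound, the policy and the main theorems. Section 4 gives illustrations, and Section 5 concludes. Proofs are collected in Section 6.

## 2. Model and Notation

Fix an integer $m\ge3$ and prices $0<p_l<p_h$. In period $t$ the seller posts $p_t\in[p_l,p_h]$, based on past observations and possibly on randomization. Given the past and $p_t$, the demand $d_t$ is distributed as $D(p_t)$, where
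$$E[D(p)]=h(x_a(p)),\qquad \operatorname{Var}[D(p)]=v(h(x_a(p))),\qquad x_a(p)=\sum_{i=0}^m a_ip^i .$$
The parameter $a\in\mathbb R^{m+1}$ is unknown. The link $h:\mathbb R\to\mathbb R$ is known and three times continuously differentiable, with $\dot h>0$. The function $v$ is known, continuous and positive on $h(\mathbb R)$. For each $a$ we assume that $\sup_pE|D(p)|^{2+\zeta}<\infty$ for some $\zeta>0$.

The lower bounds use one further assumption.

**(E)** $D(p)$ has density $\exp(\phi d-A(\phi))$ with respect to a fixed measure, where $\phi$ is interior to the natural parameter space and solves $A'(\phi)=h(x_a(p))$.

Expected revenue is $r(p,a)=p\,h(x_a(p))$. We use three parameter sets.

- $\mathcal B$ consists of all $a$ with a nondegenerate optimum. This means that, for some price $p(a)$ and constant $C$,
$$\ell_a(p):=r(p(a),a)-r(p,a)\ge C^{-1}(p-p(a))^2\quad\text{on }[p_l,p_h].\tag{1}$$
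- $\mathcal A\subset\mathcal B$ consists of those $a$ with $p_l<p(a)<p_h$. We assume that it is nonempty.
- $\mathcal D\subset\mathcal A$ consists of those $a$ with $h(x_a)>0$ and $x_a'<0$ on $[p_l,p_h]$.

The sets $\mathcal A$ and $\mathcal D$ are open. On $\mathcal A$, the map $p(\cdot)$ is continuously differentiable, (1) holds locally uniformly, and $H(a):=-r''(p(a),a)$ is positive. The regret of a policy is
$$\operatorname{Regret}(T,a)=E_a\Big[\sum_{t=1}^T\ell_a(p_t)\Big].$$

**Notation.** Primes on $r$ and $x_a$ denote derivatives in the price. We write $I(x)=\dot h(x)^2/v(h(x))$. Constants $C$, and those implied by $O(\cdot)$, may depend on $a$, the demand law and the policy. In almost sure statements they may be random. The *standard links* are $x$, $e^x$ and $(1+e^{-x})^{-1}$.

### 2.1. Discussion of Model Assumptions

For $m=1$ this is essentially the model of den Boer and Zwart (2014). We ask for one more derivative of $h$, and we take the scale of the variance to be known. Assumption (E) covers Poisson demand, Bernoulli demand, and Normal demand with known variance.

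The seller is not told that revenue has a single peak. This matters for our lower bounds, although the true revenue function may well have only one.

### 2.2. Decoys

For $a\in\mathcal A$ and $\lambda\in\mathbb R$, define the parameter $a[\lambda]$ by
$$x_{a[\lambda]}(p)=x_a(p)+\lambda(p-p(a))^m .$$
We call $a[\lambda]$ a *decoy* for $a$ if it lies in $\mathcal B$ and its optimal price differs from $p(a)$.

Let $\lambda^*(a)$ be the infimum of $|\lambda|$ over all $\lambda$ for which $p(a)$ fails to maximize $r(\cdot,a[\lambda])$. With the convention $h^{-1}(y)=\infty$ for $y\ge\sup h$,
$$\lambda^*(a)=\inf_{q\ne p(a)}\frac{h^{-1}\big(r(p(a),a)/q\big)-x_a(q)}{|q-p(a)|^m}.\tag{2}$$
We put
$$\kappa(a)=\tfrac12\,I\big(x_a(p(a))\big)\,\lambda^*(a)^2 .$$
Let $\mathcal A_0$ be the set of $a\in\mathcal A$ that have decoys with $|\lambda|$ arbitrarily close to $\lambda^*(a)$.

**Lemma 1.**

(a) *The function $\kappa$ is positive, finite and continuous on $\mathcal A$.*

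(b) *The sets $\mathbb R^{m+1}\setminus\mathcal B$ and $\mathcal A\setminus\mathcal A_0$ have Lebesgue measure zero.*

(c) *For each standard link, some $a\in\mathcal D$ has a decoy in $\mathcal D$.*

## 3. Price Convergence and Regret

### 3.1. Insufficiency of Variance Control

Every policy that learns must control a higher moment of its prices than the variance. Let
$$S_T=\sum_{t=1}^T(p_t-p(a))^{2m}.$$

**Proposition 1.** *Assume (E), and let $b=a[\lambda]$ be a decoy for $a\in\mathcal A$.*

(a) *If $\operatorname{Regret}(T,b)=o(T)$, then $S_\infty=\infty$ almost surely under $a$.*

(b) *If $\operatorname{Regret}(T,b)=O(T^\theta)$ with $\theta<1$, then almost surely under $a$, on the event $\{p_t\to p(a)\}$,*
$$\liminf_{T\to\infty}\frac{S_T}{\log T}\ge\frac{2(1-\theta)}{I(x_a(p(a)))\,\lambda^2}.$$

The idea is that the log-likelihood ratio between $a$ and $b$ grows like $S_T$. If it grows too slowly, the seller stays near $p(a)$ too often when $b$ is true.

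This limits any extension of CVP whose price errors are of the order of its taboo interval. Write $\operatorname{Var}(p)_t$ for the sample variance of $p_1,\dots,p_t$.

**Corollary 1.** *Assume (E) and a standard link. Let $\alpha<1$ and $c>0$. Suppose that, for every $a\in\mathcal D$, a policy satisfies $\operatorname{Var}(p)_t\ge ct^{\alpha-1}$ for $t\ge2$ and $|p_t-p(a)|=O(t^{(\alpha-1)/2})$ almost surely. Then $\alpha\ge1-1/m$, and the regret is at least of order $T^{1-1/m}$ for every $a\in\mathcal D$.*

### 3.2. Shrinking Probe Pricing

Our policy first searches the whole price range for a candidate peak. It then runs a *trial*, in which it tracks that peak and probes at a shrinking distance from it. If the probes do not support the candidate strongly enough, it searches again.

To *measure* a price $q$ for $n$ periods means the following. Post $q$ in $n$ periods, clip each demand to $[-\sqrt n/\log n,\sqrt n/\log n]$, and let $\bar d$ be the average of the clipped values. Record $y=h^{-1}(\bar d)$, or $y=0$ if $\bar d\notin h(\mathbb R)$.

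---

**Pricing policy: Shrinking Probe Pricing (SPP)**

**Initialization.** Choose $\beta\in[\frac1{4m-4},\frac1{2m}]$, $\varepsilon\in(0,1)$ and $W>0$. Put $\theta=2(m-1)\beta$ and
$$t_k=e^{\varepsilon k},\quad \eta_k=t_k^{-1/5},\quad P_k=[p_l+\tfrac1k,\,p_h-\tfrac1k],\quad J_k=\{i\in\mathbb N:k^{2/3}\le i\le k\}.$$
Block $k$ consists of the periods in $(t_{k-1},t_k]$. Post any price before block $k_0$. Every block $k\ge k_0$ that does not belong to a trial is a search block.

**Search block $j$.** Measure $m+1$ fixed distinct prices for $\lceil t_j^{1/2}\rceil$ periods each. Let $x_{\tilde a}$ interpolate the recorded values. Post a maximizer $\tilde p$ of $r(\cdot,\tilde a)$ for the rest of the block. If $\tilde a\in\mathcal A$, $\tilde p\in P_j$ and
$$\nu:=(1+2\varepsilon)(1-\theta)/\kappa(\tilde a)\in[1/j,\,j],$$
then *trial $j$* begins in the next block, with intensity $\nu$ and centre $c_{j+1}=\tilde p$. If $\beta=1/(2m)$, this trial replaces $W$ by $(e^\varepsilon\nu)^{1/(2m)}$.

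**Block $k$ of trial $j$.**

*Step 1: Tracking.* Measure $c_k$ and $c_k\pm\eta_k$ for $\lceil t_k^{9/10}\rceil$ periods each. Fit a parabola through the three points $(q,q\bar d)$. The step *succeeds* if the parabola is strictly concave and its maximizer lies in $P_k\cap[c_k-\eta_k,c_k+\eta_k]$. In that case $c_{k+1}$ is this maximizer. Otherwise $c_{k+1}=c_k$, and the trial ends after this block.

*Step 2: Probing.* Let $w_k=Wt_k^{-\beta}$. Measure $q_k=c_k+w_k$ for $n_k=\lceil\varepsilon\nu w_k^{-2m}\rceil$ periods, and call the recorded value $y_k$.

*Step 3: Earning.* Post $c_{k+1}$ for the rest of the block.

*Step 4: Testing.* This step is performed only if $k^{2/3}>j$. Let $\hat a_k$ minimize $\sum_{i\in J_k}w_i^{-2m}(y_i-x_b(q_i))^2$ over $b\in\mathbb R^{m+1}$. End the trial unless
$$\hat a_k\in\mathcal A,\qquad |p(\hat a_k)-c_k|\le t_k^{-\beta/2},\qquad 1+\varepsilon\le\frac{\nu\kappa(\hat a_k)}{1-\theta}\le1+3\varepsilon.\tag{3}$$

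---

We choose $k_0$ so large that all prices are admissible, all measurements fit in their block, and each measurement in block $k$ takes at least $\max\{2,t_k^{1/2}\}$ periods. This can be done independently of $a$, because $\nu\in[1/k,k]$ and $1/2<2m\beta\le1$. When $2m\beta=1$, we have $n_k=\lceil\varepsilon e^{-\varepsilon}t_k\rceil$, and this fits because $\varepsilon e^{-\varepsilon}<1-e^{-\varepsilon}$.

The lower threshold in (3) removes trials at a wrong peak. The upper threshold removes trials that probe more than is needed. Call a trial block $k$ *on target* if $|c_k-p(a)|\le\eta_k/2$, and *off target* otherwise.

**Proposition 2.** *Under SPP, for every $a\in\mathcal B$, the probability that block $k$ is an off-target trial block is $O\big(t_k^{-(1+\varepsilon/3)(1-\theta)}\big)$.*

Each block gives only a bounded amount of information about $a_m$. The proof shows that Step 4 pools this information over the blocks with no first-order loss.

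**Proposition 3.** *Under SPP, for every $a\in\mathcal A$, almost surely some trial lasts forever. Its intensity is at most $(1+3\varepsilon)(1-\theta)/\kappa(a)$, and with its value of $W$,*
$$\limsup_{t\to\infty}t^\beta|p_t-p(a)|\le W.\tag{4}$$

**Proposition 4.** *Under SPP, $\operatorname{Regret}(T,a)=O(T^\theta)$ for every $a\in\mathcal B$. If $\frac1{4m-4}<\beta<\frac1{2m}$ and $a\in\mathcal A$, then*
$$\limsup_{T\to\infty}\frac{\operatorname{Regret}(T,a)}{T^\theta}\le(1+3\varepsilon)e^{2\varepsilon}B(a),\qquad B(a):=\frac{1-\theta}{\theta}\cdot\frac{H(a)}{2\kappa(a)W^{2m-2}}.$$

We can now state the main results. For $\beta>0$ and $0<\theta<1$, call the pair $(\beta,\theta)$ *attainable* if a single policy satisfies both of the following:

- $\operatorname{Regret}(T,a)=O(T^\theta)$ for every $a\in\mathcal B$;
- $|p_t-p(a)|=O(t^{-\beta})$ almost surely for every $a\in\mathcal A$.

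**Theorem 1.** *Let $m\ge3$. The pair $(\beta,\theta)$ is attainable if*
$$\beta\le\frac1{2m}\qquad\text{and}\qquad\theta\ge\max\Big\{\frac12,\;2(m-1)\beta\Big\}.\tag{5}$$
*Under (E), condition (5) is also necessary. Under (E) and a standard link, it remains necessary when both requirements are imposed only on $\mathcal D$.*

**Theorem 2.** *Let $m\ge3$, assume (E), and put $\theta=2(m-1)\beta$. Consider any policy with regret $O(T^\theta)$ for every parameter in $\mathcal B$, and let $a\in\mathcal A_0$.*

(a) *Let $\frac1{4m-4}<\beta<\frac1{2m}$ and $W>0$. If (4) holds almost surely under $a$, then*
$$\limsup_{T\to\infty}T^{-\theta}\operatorname{Regret}(T,a)\ge B(a).$$

(b) *Let $\beta=\frac1{2m}$. Then almost surely under $a$,*
$$\limsup_{t\to\infty}t^{1/(2m)}|p_t-p(a)|\ge(m\kappa(a))^{-1/(2m)}.$$

*Both constants are sharp. For each $\delta>0$, SPP with $\varepsilon$ small enough satisfies the hypotheses and comes within a factor $1+\delta$ of the respective bound, simultaneously for all $a\in\mathcal A$.*

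### 3.3. Discussion

**3.3.1. Discussion of the Bounds.** Price dispersion serves two purposes. Locating a peak accurately leads to the familiar $\sqrt T$ regret. Verifying that the peak is the highest requires $S_T$ to grow like $\log T$. Verification is cheap if the seller may keep returning to distant prices. It becomes the dominant cost once prices must converge faster than $t^{-1/(4m-4)}$.

**3.3.2. The Number of Parameters.** For $m\le2$, the inequalities (5) allow the pair $(1/4,1/2)$. The obstruction therefore does not affect the rates of CVP in the two-parameter model. We make no claim about the attainable region for $m\le2$.

**Remark 1 (Probability One).** The speed limit depends on requiring convergence almost surely. Fix $a\in\mathcal A$ and omit Steps 2 and 4. By Lemmas 2 and 3 below, with probability tending to one as $k_0\to\infty$, the first trial lasts forever and the price error is $O(t^{-1/5})$. This is faster than (5) allows for any $m\ge3$.

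**Remark 2 (Unknown Degree).** Assume (E) and a standard link. If the degree may be arbitrary, then no $\beta>0$ can be guaranteed for all positive decreasing curves with a nondegenerate interior optimum. This follows from Lemma 1(c) and Proposition 1(a) with $m>1/(2\beta)$.

## 4. Illustrations

Table 1 lists the two corners of region (5).

**Table 1. Optimal rates**

| Parameters $m+1$ | Fastest convergence with regret $O(\sqrt T)$ | Fastest convergence overall | Least regret at that speed |
|---|---|---|---|
| 4 | $t^{-1/8}$ | $t^{-1/6}$ | $T^{2/3}$ |
| 5 | $t^{-1/12}$ | $t^{-1/8}$ | $T^{3/4}$ |
| 6 | $t^{-1/16}$ | $t^{-1/10}$ | $T^{4/5}$ |

The obstruction is not confined to polynomials. Consider Poisson demand from two customer segments, with mean $\mu(p)=b_1e^{-b_2p}+b_3e^{-b_4p}$ and four unknown positive parameters.

Start from $\mu(p)=e^{-p}+\gamma\delta e^{-\delta p}$ on $[1/2,2/\delta]$, with $\delta$ small. Revenue has nondegenerate peaks $q_1\approx1$ and $q_2\approx1/\delta$, of heights about $1/e$ and $\gamma/e$. For some $\gamma$ near 1 they tie.

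The parameter derivatives of $\mu$ span $e^{-p},pe^{-p},e^{-\delta p},pe^{-\delta p}$. A nonzero function in this span has at most three zeros, counted with multiplicity. By the inverse function theorem, $\mu(q_1),\mu'(q_1),\mu''(q_1),\mu(q_2)$ are therefore local coordinates. Moving only the last coordinate slightly down or up gives two curves that differ by $O(|p-q_1|^3)$. The first has optimal price $q_1$, and the second has its optimal price near $q_2$.

The proof of Proposition 1(a) uses only these properties. The argument of Section 6.7 then shows that $\beta\le1/6$ and $\theta\ge4\beta$ are necessary in this model too.

## 5. Conclusions and Future Research

With a polynomial index of degree at least three, no policy can match both the regret and the convergence rate that CVP achieves with two parameters. For exponential-family demand we have determined all attainable pairs of exponents, and the sharp constants for almost every parameter when $\beta>1/(4m-4)$.

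Several questions remain. We have not determined the best constant at $\theta=1/2$, where locating and verifying have costs of the same order. For nonlinear families, such as the two-segment market, we have proved only necessary conditions. The case of several products is also open.

## 6. Appendix

### 6.1. Proof of Lemma 1

(a) Let $G_a(q)$ be the numerator in (2). By (1) and the local Lipschitz continuity of $h$, we have $G_a(q)\ge C^{-1}(q-p(a))^2$, locally uniformly in $a$. Since $m\ge3$, the function $|q-p(a)|^m/G_a(q)$ is jointly continuous in $(a,q)$ when given the value zero at $q=p(a)$. It is positive for $q$ close to, but different from, $p(a)$. Its maximum over $q$, which is $1/\lambda^*(a)$, is thus positive, finite and continuous.

(b) Locally, $V(a)=\max_pr(p,a)$ is a convex function minus a quadratic. Alexandrov's theorem states that a convex function has a second-order Taylor expansion at almost every point (Evans and Gariepy 1992, Section 6.4). At such a point $a$, for all $p$ and all $\|e\|\le1$,
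$$r(p,a)+\nabla_ar(p,a)^Te-C\|e\|^2\le V(a+e)\le V(a)+\nabla V(a)^Te+C\|e\|^2 .$$
Taking $e$ to be a small fixed multiple of $\nabla_ar(p,a)-\nabla V(a)$ gives
$$V(a)-r(p,a)\ge C^{-1}\|\nabla_ar(p,a)-\nabla V(a)\|^2 .$$
In particular, $\nabla V(a)=\nabla_ar(p^*,a)$ at a maximizer $p^*$. Now $\nabla_ar(p,a)=p\,\dot h(x_a(p))(1,p,\dots,p^m)^T$. Its first coordinate is bounded away from zero, and the ratio of its second coordinate to its first is $p$. The norm above is therefore at least $C^{-1}|p-p^*|$, so $a\in\mathcal B$.

For fixed $\lambda$, the map $a\mapsto a[\lambda]$ on $\mathcal A$ has Jacobian determinant $1+\nabla p(a)^Tu$, where $u$ is the coefficient vector of $-\lambda m(p-p(a))^{m-1}$. Adding a small multiple of this polynomial does not move the optimum, because $m-1\ge2$. The determinant thus equals one, and preimages of null sets are null.

It follows that almost every $a\in\mathcal A$ has $a[\lambda]\in\mathcal B$ for all rational $\lambda$. Such an $a$ lies in $\mathcal A_0$, because the set of $\lambda$ for which $p(a)$ is not optimal is open.

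(c) Fix $R\in(0,p_l)$ and put $f(p)=h^{-1}(R/p)$. For the standard links, $f$ equals $R/p$, $\log R-\log p$, or $\log R-\log(p-R)$. In each case its first four derivatives have signs $-,+,-,+$.

Let $x$ be the cubic that matches $f$ and $f'$ at two interior prices $q_1<q_2$. The Hermite remainder formula gives
$$f(p)-x(p)\ge C^{-1}(p-q_1)^2(p-q_2)^2.$$
Hence $p\,h(x(p))$ has exactly two maximizers, $q_1$ and $q_2$, each with value $R$ and a negative second derivative. As $q_1,q_2\to p_h$, the cubic tends to the Taylor polynomial of $f$ at $p_h$. By the sign pattern, that polynomial has a negative derivative on $[p_l,p_h]$. We can therefore arrange that $x'<0$ and $h(x)>0$.

For small $\delta>0$, put $x_a=x-\delta(p-q_1)^m$ and $x_b=x+\delta(p-q_1)^m$. Both keep the peak of height $R$ at $q_1$. The peak near $q_2$ is lower than $R$ under $a$ and higher under $b$. Thus $a,b\in\mathcal D$, and $b=a[2\delta]$ is a decoy for $a$. ∎

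### 6.2. Proofs of Proposition 1 and Corollary 1

Let $\phi_t$ and $\phi_t'$ be the natural parameters at $p_t$ under $a$ and $b$. The log-likelihood ratio $L_T=\log(dP_a/dP_b)$ of the first $T$ periods equals $M_T+\sum_{t\le T}K_t$, where
$$M_T=\sum_{t\le T}(\phi_t-\phi_t')(d_t-A'(\phi_t)),\qquad K_t=A(\phi_t')-A(\phi_t)-A'(\phi_t)(\phi_t'-\phi_t).$$
We have $A''(\phi)=v(h(x))$ and $d\phi/dx=\dot h(x)/v(h(x))$. Under $a$, therefore, $M$ is a martingale with predictable quadratic variation at most $CS_T$, and $0\le K_t\le C(p_t-p(a))^{2m}$. The martingale convergence theorem and strong law give two almost sure facts:

- On $\{S_\infty<\infty\}$, $L_T$ has a finite limit.
- On $\{S_\infty=\infty,\ p_t\to p(a)\}$, $L_T/S_T\to\frac12I(x_a(p(a)))\lambda^2$.

Let $F_T$ be the event that at least half of the first $T$ prices lie within $|p(a)-p(b)|/2$ of $p(a)$. By (1) for $b$,
$$E_a[1_{F_T}e^{-L_T}]=P_b(F_T)\le C\operatorname{Regret}(T,b)/T.\tag{6}$$

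(a) On $\{S_\infty<\infty\}$, the event $F_T$ holds eventually. Fatou's lemma and (6) give $E_a[1_{\{S_\infty<\infty\}}e^{-L_\infty}]=0$. Hence $P_a(S_\infty<\infty)=0$.

(b) Let $0<\gamma<1-\theta$. By (6), the sum of $T^\gamma1_{F_T}e^{-L_T}$ over $T=2,4,8,\dots$ has finite expectation. On $\{p_t\to p(a)\}$, it follows that $L_T\ge\gamma\log T$ for all large dyadic $T$. Part (a) and the second fact turn this into a bound on $S_T$. Monotonicity of $S_T$ extends the bound to all $T$. Now let $\gamma\uparrow1-\theta$.

For the corollary, take $a$ and $b$ from Lemma 1(c). Convergence of prices under $b$ implies regret $o(T)$. Part (a) then gives $\sum_tt^{m(\alpha-1)}=\infty$, so $\alpha\ge1-1/m$. The regret bound follows from (1) and $\sum_{t\le T}(p_t-p(a))^2\ge T\operatorname{Var}(p)_T$. ∎

### 6.3. Auxiliary Lemmas

Fix $a\in\mathcal B$. In this subsection, all constants and $o(1)$ terms are deterministic and uniform over trials.

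For a measurement of $q$ over $n$ periods, let $\mu=h(x_a(q))$ and $Z=\sqrt{n/v(\mu)}\,(\bar d-\mu)$. Let $\bar Z_k$ be the largest value of $|Z|$ in block $k$. Call the block *calm* if $\bar Z_k\le k^2$.

**Lemma 2.** *Conditionally on the history before a measurement, for all real $s$,*
$$\log E[e^{sZ}]\le\tfrac12s^2e^{C|s|/\log n}+C|s|n^{-\zeta/4}.\tag{7}$$
*Consequently $E[\bar Z_k^2]\le C$, and block $k$ fails to be calm with probability at most $Ce^{-k^2}$. In a calm block with $k$ large, every measurement satisfies*
$$y-x_a(q)=\frac{Z}{\sqrt{nI(x_a(q))}}+O(k^4/n).\tag{8}$$

*Proof.* Clipping does not increase the variance, and it changes the mean by at most $C(\sqrt n/\log n)^{-1-\zeta}$. This accounts for the last term of (7). For the first term, apply $e^u\le1+u+\frac12u^2e^{|u|}$ to each centred summand of $sZ$, whose absolute value is at most $C|s|/\log n$.

Taking $s=\pm1$ gives $E[e^{|Z|}]\le C$, and the two consequences follow. Equation (8) is a Taylor expansion of $h^{-1}$, which is valid because $n\ge t_k^{1/2}$. ∎

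Put $e_k=(1+\bar Z_k)t_k^{-1/4}$. In calm blocks, $e_k=o(\eta_{k+1})$.

**Lemma 3.** *There is a neighbourhood $U$ of $p(a)$ such that the following hold in every calm block $k$, for $k$ large.*

(a) *In a search block, $\|\tilde a-a\|+|\tilde p-p(a)|\le Ce_k$ and $\ell_a(\tilde p)\le Ce_k^2$.*

(b) *In a trial block with $c_k\in U$ in which Step 1 succeeds, $|c_{k+1}-p(a)|\le Ce_k$.*

(c) *In an on-target trial block, Step 1 succeeds. Such a block can occur only if $a\in\mathcal A$.*

*Proof.* The bound on $\tilde a$ follows from (8). Since $\tilde p$ maximizes $r(\cdot,\tilde a)$, and $r'(p,\cdot)$ is locally Lipschitz,
$$C^{-1}(\tilde p-p(a))^2\le\ell_a(\tilde p)\le C\|\tilde a-a\|\,|\tilde p-p(a)|.$$
This proves (a).

Write $r=r(\cdot,a)$. By Taylor's theorem, the derivatives of the fitted parabola at $c_k$ satisfy
$$\hat r'=r'(c_k)+O(e_k),\qquad \hat r''=r''(c_k)+O(e_k/\eta_k).$$
Here we used $\eta_k^2\le t_k^{-1/4}$ and $t_k^{-9/20}/\eta_k=t_k^{-1/4}$.

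By (1), either $r'(p(a))\ne0$ or $r''(p(a))<0$. Hence $|r'(p)|\ge C^{-1}|p-p(a)|$ on some neighbourhood $U$ of $p(a)$. Success in Step 1 implies $|\hat r'|\le\eta_k|\hat r''|$, and thus $|r'(c_k)|\le C\eta_k$. In both (b) and (c) we therefore have $|c_k-p(a)|\le C\eta_k$.

Since $c_k\in P_k$ and $\eta_k=o(1/k)$, this forces $a\in\mathcal A$. Then $\hat r''=-H(a)+o(1)<0$, and the maximizer of the parabola differs from $p(a)$ by
$$\frac{\hat r''\,(c_k-p(a))-\hat r'}{\hat r''}=O(\eta_k^2+e_k)=O(e_k).$$
This proves (b). In case (c), it places the maximizer in $P_k$ and within $\eta_k$ of $c_k$. ∎

Let $\mathcal T_k$ be the event that Step 4 is performed in block $k$ and all blocks in $J_k$ are calm.

**Lemma 4.** *On $\mathcal T_k$, for $k$ large,*
$$x_{\hat a_k}(p)=x_a(p)+\hat\lambda_k(p-c_k)^m+\rho_k(p),\tag{9}$$
*where $|\hat\lambda_k|\le Ck^3$ and the polynomial $\rho_k$ has coefficients $O(k^4t_k^{-\beta})$. Moreover, with $Q_k=\frac12\nu I(x_a(c_k))\hat\lambda_k^2$, for every fixed $z>0$,*
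$$P(\mathcal T_k,\ Q_k\ge z)\le t_k^{-z+o(1)}.\tag{10}$$

*Proof.* It suffices to treat a single trial $j<k^{2/3}$, since a union bound over $j$ costs a factor $k=t_k^{o(1)}$.

Extend this trial indefinitely by ignoring its stopping rules. The extension agrees with the actual trial for as long as the latter lasts. Condition on the history up to block $j$ and on all Step 1 data of the extension. Step 1 never uses probe data. The prices $q_i$ are therefore now fixed, and the probe errors $Z_i$ are independent and satisfy (7).

*The design.* Since $|c_{i+1}-c_i|\le\eta_i$, we have $|c_i-c_k|\le C\eta_i$ for $i\in J_k$. Because $\beta\le1/6<1/5$,
$$u_i:=q_i-c_k=w_i(1+o(1))\quad\text{uniformly in }i\in J_k.$$
For a polynomial $g(p)=\sum_{l=0}^mg_l(p-c_k)^l$, put $\|g\|^2=\sum_{i\in J_k}w_i^{-2m}g(q_i)^2$. We claim that
$$|g_l|\le Cw_k^{m-l}\|g\|\quad(0\le l\le m),\qquad g_m^2\le(1+o(1))\,\|g\|^2/k.\tag{11}$$

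For the first bound, consider the polynomial $u\mapsto w_k^{-m}g(c_k+w_ku)$. It is bounded by $C\|g\|$ at the $m+1$ points $u_i/w_k$ with $k-m\le i\le k$. These points converge to distinct limits, so its coefficients are bounded by $C\|g\|$ as well.

For the second bound, let $g_m\ne0$ and factor $g$ over $\mathbb C$. Fix $\delta\in(0,1)$. The $u_i$ decrease geometrically, so each root $\omega$ satisfies $\delta\le|\omega-c_k|/u_i\le2$ for at most $C_\delta$ indices $i$. For every other index, $|q_i-\omega|\ge(1-\delta)u_i$. Hence
$$\|g\|^2\ge g_m^2(1-\delta)^{2m}(1-o(1))(|J_k|-mC_\delta).$$
Since $|J_k|\sim k$ and $\delta$ is arbitrary, (11) follows.

*The error.* Take $g=x_{\hat a_k}-x_a$ and $\hat\lambda_k=g_m$. The vector $(w_i^{-m}g(q_i))_{i\in J_k}$ is an orthogonal projection of the vector with entries $\xi_i=w_i^{-m}(y_i-x_a(q_i))$. By (11),
$$\|g\|\le\|\xi\|,\qquad \hat\lambda_k=\sum_{i\in J_k}\alpha_i\xi_i,\qquad\sum_{i\in J_k}\alpha_i^2\le\frac{1+o(1)}k,$$
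where the $\alpha_i$ depend only on the design.

On $\mathcal T_k$, equation (8) and $n_iw_i^{2m}\ge\varepsilon\nu$ give
$$\sqrt{\varepsilon\nu I(x_a(c_k))}\;\xi_i=\tau_iZ_i+O(i^4t_i^{-1/4}),$$
where $0<\tau_i\le1+o(1)$ is fixed by the conditioning. Since $\nu\ge1/k$, we obtain $\|\xi\|\le Ck^3$. Together with (11) and $w_k\le Ckt_k^{-\beta}$, this proves (9).

Since $\log t_k=\varepsilon k$, the Cauchy–Schwarz inequality also gives, on $\mathcal T_k$,
$$\sqrt{2Q_k\log t_k}=\Big|\sum_{i\in J_k}\gamma_iZ_i\Big|+o(1),\qquad\gamma_i=\sqrt k\,\alpha_i\tau_i,\qquad\sum_i\gamma_i^2\le1+o(1).$$
Let $s=\sqrt{2z\log t_k}$. Then $|s\gamma_i|/\log n_i=O(k^{1/2-2/3})=o(1)$, and $s\sum_i|\gamma_i|n_i^{-\zeta/4}=o(1)$. By (7) and independence,
$$\log E\Big[\exp\Big(\pm s\sum_i\gamma_iZ_i\Big)\Big]\le(1+o(1))\,s^2/2.$$
Markov's inequality yields (10). ∎

### 6.4. Proof of Proposition 2

We bound the probability for block $k+1$. By Lemma 2, all blocks in $J_k$ are calm except with probability $O(e^{-k^{4/3}})$, which is smaller than any power of $1/t_k$. Assume that they are calm, that $k$ is large, and that block $k+1$ belongs to trial $j$.

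If $j\ge k^{2/3}$, then block $j+1$ is on target by Lemma 3(a). Parts (b) and (c) show inductively that block $k+1$ is on target.

If $j<k^{2/3}$, then the trial passed Steps 1 and 4 in block $k$. When $c_k\in U$, Lemma 3(b) shows that block $k+1$ is on target.

It remains to consider $c_k\notin U$. Put $\hat p=p(\hat a_k)$. By (3) and (9),
$$\hat p=c_k+o(1),\qquad \hat a_k[-\hat\lambda_k]=a+o(1).$$
Under $a$, the price $p(a)$ earns more than $\hat p$ by an amount bounded away from zero. Hence $\hat p$ is not optimal under $\hat a_k[-\hat\lambda_k]$, which means that $\lambda^*(\hat a_k)\le|\hat\lambda_k|$. Also $x_{\hat a_k}(\hat p)=x_a(c_k)+o(1)$. By (3),
$$(1+\varepsilon)(1-\theta)\le\nu\kappa(\hat a_k)\le(1+o(1))Q_k.$$
Apply (10) with $z=(1+\varepsilon/2)(1-\theta)$ to finish the proof. ∎

### 6.5. Proof of Proposition 3

Apply the Borel–Cantelli lemma to Lemma 2, Proposition 2 and (10). Almost surely, all late blocks are calm, all late trial blocks are on target, and $Q_k\to0$ along the blocks in which a test is performed. We work on this event.

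By Lemma 3(c), Step 1 succeeds in all late trial blocks. By Lemmas 1(a) and 3(a), every late search block $j$ starts a trial, with intensity
$$\nu=(1+2\varepsilon+o(1))(1-\theta)/\kappa(a)\quad\text{as }j\to\infty.\tag{12}$$
In particular, the intensities of all trials are bounded away from zero. Along the tests we thus have $\hat\lambda_k\to0$, $\hat a_k\to a$ and $\kappa(\hat a_k)\to\kappa(a)$.

Equation (9) and $|c_k-p(a)|\le\eta_k$ give $\hat a_k=a[\hat\lambda_k]+O(k^4t_k^{-\beta})$. Once $|\hat\lambda_k|<\lambda^*(a)$, the price $p(a)$ is optimal under $a[\hat\lambda_k]$. Since $p(\cdot)$ is Lipschitz near $a$,
$$|p(\hat a_k)-c_k|=O(k^4t_k^{-\beta}).$$
The first two conditions in (3) therefore hold in all late tests. By (12), the third holds in every test of a trial that starts late enough. Such a trial never ends, so there is a final, everlasting trial.

Letting $k\to\infty$ in (3) bounds its intensity as claimed. In its late blocks, all prices lie within $w_k+2\eta_k$ of $p(a)$. This gives (4). ∎

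### 6.6. Proof of Proposition 4

The cases in which block $k$ is not calm or is off target contribute $o(t_k^\theta)$ to its expected regret, by Lemma 2 and Proposition 2. By Lemma 3(a), the case of a calm search block contributes at most
$$Ct_k^{1/2}+Ct_kE[e_k^2]=O(t_k^{1/2}).$$
For $a\in\mathcal B\setminus\mathcal A$, Lemma 3(c) shows that there are no other cases when $k$ is large.

Let $a\in\mathcal A$, and consider a calm, on-target trial block. Step 1 costs $O(t_k^{9/10}\eta_k^2)=O(t_k^{1/2})$. Step 3 costs at most $Ct_ke_k^2$, whose expectation is $O(t_k^{1/2})$. Step 2 costs
$$n_k\big(\tfrac12H(a)+o(1)\big)w_k^2\le\big(\tfrac12H(a)+o(1)\big)\,\varepsilon\nu W^{2-2m}t_k^\theta+C.\tag{13}$$

Let $\nu_k$ be the intensity in force in block $k$, with $\nu_k=0$ in search blocks. Calm search blocks produce uniformly bounded intensities, and search block $j$ always produces an intensity of at most $j$. Hence
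$$\sup_k\nu_k\le C+\sum_jj\,1\{\text{block }j\text{ is not calm}\}.$$
The right side is integrable by Lemma 2. Proposition 3 and dominated convergence give
$$\limsup_kE[\nu_k]\le(1+3\varepsilon)(1-\theta)/\kappa(a).$$

If $\beta=1/(2m)$, then $\nu W^{2-2m}\le1+\nu$. Otherwise $W$ is constant. In either case, block $k$ has expected regret $O(t_k^\theta)$.

Finally, for $t_{K-1}<T\le t_K$,
$$\sum_{k\le K}\varepsilon t_k^\theta\le\frac{\varepsilon t_K^\theta}{1-e^{-\varepsilon\theta}}\le\frac{e^{2\varepsilon}}\theta\,T^\theta .$$
Summing over blocks gives the first claim. If $\theta>1/2$, only (13) contributes at order $T^\theta$, and the second claim follows. ∎

### 6.7. Proof of Theorem 1

For sufficiency, run SPP with exponent $\max\{\beta,1/(4m-4)\}$ and apply Propositions 3 and 4.

For necessity, take a parameter $a$ with a decoy from Lemma 1(b). For the claim about $\mathcal D$, take it from Lemma 1(c). Since $\theta<1$, Proposition 1(a) gives $S_\infty=\infty$ almost surely. This rules out $\beta>1/(2m)$.

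Suppose that $\theta<\theta':=2(m-1)\beta$. By (1) and summation by parts,
$$E_a\Big[\sum_tt^{-\theta'}(p_t-p(a))^2\Big]<\infty.$$
But almost surely $(p_t-p(a))^{2m}=O\big(t^{-\theta'}(p_t-p(a))^2\big)$. Hence $S_\infty<\infty$, a contradiction.

It remains to exclude $\theta<1/2$. We use the usual two-point argument, after making the constants uniform. For each $T$, the regret is continuous in $a$, because the law of the first $T$ periods is continuous in total variation. By Baire's theorem, there is a ball in $\mathcal A$ (or in $\mathcal D$) on which $\operatorname{Regret}(T,\cdot)\le CT^\theta$ for all $T$, with a single constant $C$.

Let $a$ be the centre of this ball, and put $x_b(p)=x_a(p)+T^{-1/4}(p-p(a))$ with $T$ large. Then $r'(p(a),b)=T^{-1/4}p(a)\dot h(x_a(p(a)))$, so $|p(b)-p(a)|\ge C^{-1}T^{-1/4}$. Every price path therefore satisfies
$$\sum_{t\le T}\big(\ell_a(p_t)+\ell_b(p_t)\big)\ge C^{-1}\sqrt T.$$
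The Kullback–Leibler divergence between the two laws of the first $T$ periods is at most $CT^{-1/2}\operatorname{Regret}(T,a)$, which tends to zero. By Pinsker's inequality, the two regrets sum to at least $(1-o(1))C^{-1}\sqrt T$. This contradicts the uniform bound. ∎

### 6.8. Proof of Theorem 2

Apply Proposition 1(b) to a sequence of decoys with $|\lambda|\to\lambda^*(a)$. Almost surely on $\{p_t\to p(a)\}$,
$$\liminf_{T\to\infty}\frac{S_T}{\log T}\ge\frac{1-\theta}{\kappa(a)}.\tag{14}$$

(a) By (4) and a Taylor expansion of the revenue, almost surely
$$(p_t-p(a))^{2m}\le(1+o(1))\frac{2W^{2m-2}}{H(a)}\,t^{-\theta}\ell_a(p_t).$$
Together with (14) and Fatou's lemma, this gives
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}t^{-\theta}E_a[\ell_a(p_t)]\ge\theta B(a).$$
By summation by parts, the left side is at most $\theta\limsup_TT^{-\theta}\operatorname{Regret}(T,a)$.

(b) Let $W'=\limsup_tt^{1/(2m)}|p_t-p(a)|$. On $\{W'<\infty\}$, prices converge to $p(a)$ and $\limsup_TS_T/\log T\le(W')^{2m}$. Since $1-\theta=1/m$, the claim follows from (14).

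Sharpness in (a) follows from Propositions 3 and 4. In (b), Proposition 3 shows that the final trial has $W^{2m}\le e^\varepsilon(1+3\varepsilon)/(m\kappa(a))$. ∎
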